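# THE BUDGET–BATCH TRADE-OFF FOR STATIONARY SEARCH WITH NOISY FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much adaptation in a search policy can be replaced by extra budget. The model is known, has $K$ persistent hidden states, and gives conditionally independent outcomes with arbitrary finite noise laws. A batched policy must reproduce the transcript of a sequential policy within total variation $\epsilon\le 1/2$ in every state, using $C\ge2$ times its hard budget. The worst-case number of batches is $K\exp(-\Theta(\epsilon^2C))$, up to factors and additive terms polynomial in $\log K$ and $1/\epsilon$. At fixed accuracy, every sublogarithmic budget factor therefore leaves a need for $K^{1-o(1)}$ batches, while a large enough logarithmic factor leaves only polylogarithmically many. With no extra budget, $\widetilde O((K+\log B)/\epsilon^5)$ batches suffice at budget $B$, even if each batch repeats a single action. This last construction never spends more than the transcript it reports, so it composes through checkpoint refreshes. The upper bounds establish existence, not efficient planning.

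## 1 INTRODUCTION

A solver that learns nothing from a failure except that it failed can fix its whole schedule in advance. A solver that receives test results or counterexamples may want to reconsider after each one. Reconsidering means waiting for earlier work, and it prevents the use of precomputed blocks. The natural remedy is to spend more: run tests speculatively and look less often. We ask how well that remedy can work.

Anonymous (n.d.) asks which parts of a hard-budget search policy can be precomputed. For stationary actions, that paper collapses all rejection-only attempts into one block. The diagnostic tree remains fully adaptive, and an informative failure ends the reduction. We treat this remaining part.

With deterministic tests the remedy works well: twice the budget reduces any policy to $O(\log K)$ batches. Noise changes the answer. For every constant $C$, there are binary tests on which a sequential policy succeeds with probability $0.99$, while a policy with $C$ times as many tests needs $\Omega(K/\log^2K)$ batches to exceed $0.01$. The sequential policy gains only a bounded amount of information in these examples. It needs its rounds to make that information agree with one of the available final choices.

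Extra budget nevertheless helps at a definite rate. Up to the stated polylogarithmic and accuracy factors, each further $\Theta(\epsilon^{-2})$ copies of the budget halve the worst-case number of batches. We prove both directions, with absolute constants in the exponent.

The proof has three parts. A smoothing argument replaces any policy by nearly linearly many single-action runs. A screening argument spends extra budget to shrink the number of states that need individual treatment. A tree-code construction shows that the resulting rate cannot be improved beyond constants in the exponent.

## 2 Search interface and the trade-off

**States, actions, and batches.** The hidden state $\ell\in[K]$, $K\ge2$, is fixed within a phase. There are finitely many actions. Action $a$ has positive integer cost $c_a$ and returns an outcome from a known law $p_a(\cdot\mid\ell)$ on a common finite alphabet. Invocations are independent given $\ell$. We assume no separation between states and no lower bound on probabilities.

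A policy $\pi$ has budget $B$ if every path costs at most $B$. Its transcript $\tau$ has cost $c(\tau)$ and law $P^\pi_\ell$. A *batch* is a list of actions, with repetition allowed, chosen before any of their outcomes is seen. A *run* is a batch that repeats one action.

**Simulation.** A simulator is a randomized policy that outputs a transcript of $\pi$, or a symbol $\bot$ with $c(\bot)=B$. It is an *$\epsilon$-simulator* if its output law is within total variation $\epsilon$ of $P^\pi_\ell$ for every $\ell$. It then matches $\pi$ within $\epsilon$ for every prior and every later decision with payoff in $[0,1]$.

Let $\mathcal R(K,C,\epsilon)$ be the least $R$ with the following property. In every $K$-state model and for every $B$, each budget-$B$ policy has an $\epsilon$-simulator with budget $CB$ and at most $R$ batches. Logarithms are natural unless marked, and unspecified constants are absolute.

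**Theorem 1 (Budget–batch trade-off).** *There is $c_0>0$ such that, for all $K\ge2$, $C\ge2$ and $0<\epsilon\le1/2$,*

$$
\left\lfloor\frac{c_0\,\epsilon^{12}}{\log^2K}\,Ke^{-33\epsilon^2C}\right\rfloor
\le \mathcal R(K,C,\epsilon)\le
\frac{\log^5(K/\epsilon)}{c_0\,\epsilon^{7}}\left(1+Ke^{-c_0\epsilon^2C}\right). \tag{1}
$$

Neither bound involves the budget, the number of actions, or the outcome alphabet. For fixed $\epsilon$ and growing $K$, the budget factor needed to reach polylogarithmically many batches is $\Theta(\epsilon^{-2}\log K)$.

## 3 The relationship to limited adaptivity

**What is known.** The closest published comparison is Ghuge, Gupta & Nagarajan (2021). They study expected covering cost when each of $K$ scenarios determines every outcome. For a cover target $Q$, they obtain $O(\log K)$ batches at cost factor $O(\log(KQ))$. Their lower bound on the factor for $r$ rounds is $\Omega(K^{1/r}/(r^2\log K))$, which says nothing once $r\ge\log K$. Encoding fresh noise as scenarios can increase their number exponentially.

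The deterministic bound quoted in the introduction is the usual heavy-path argument. Buy the next tests of $\pi$ along the path of most popular outcomes, risking at most $B/\log_2K$ beyond the first test. Every wrong guess halves the set of consistent states. Theorem 1 shows that no such bound holds under noise.

Table 1: Worst-case batches at fixed accuracy.

| Feedback | Budget factor | Batches | Source |
|---|---|---|---|
| Rejection only (success preserved) | $1$ | $1$ | Anonymous (n.d.) |
| Deterministic | $2$ | $O(\log K)$ | Heavy paths |
| Noisy | $1$ | $\widetilde O(K+\log B)$ runs | Theorem 2 |
| Noisy | $2\le C=o(\log K)$ | $K^{1\pm o(1)}$ | Theorem 1 |
| Noisy | Large multiple of $\log K$ | $\operatorname{polylog}K$ | Theorem 1 |

**What is inherited.** Smoothing the value of restricted policies to bound the unrestricted value is Krylov's method for controlled diffusions (Krylov, 1999; Jakobsen et al., 2019). Here an exact multiplicative inequality replaces its Taylor expansion. This accommodates arbitrary outcome laws and gives nearly linear dependence on $K$. Screening uses the metric median of Nemirovski & Yudin (1983) and random stopping as in correlation rounding (Raghavendra & Tan, 2012). The lower bound combines pointer chasing (Nisan & Wigderson, 1993) with a variant of list tree codes (Schulman, 1996; Braverman & Efremenko, 2017). We prove the versions needed.

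## 4 Runs at exact cost

**Theorem 2 (Run normal form).** *Let $\pi$ have budget $B\ge1$, let $0<\epsilon\le1/2$, and fix a slack $s\in\{0,\dots,B\}$. Put $\Lambda=2+\log_2(B/\max\{1,s\})$. Then $\pi$ has an $\epsilon$-simulator using at most*

$$
O\!\left(\epsilon^{-5}(K+\Lambda)\log^4\frac{K+\Lambda}{\epsilon}\right) \tag{2}
$$

*runs. Whenever it outputs $\tau$, it has spent at most $c(\tau)+s$.*

We discount payoff slightly for each run and smooth the resulting value function. A free observation has nonnegative value. After smoothing, that value cannot fall quickly when a weak action is repeated, so the price of one run can be spread over many sequential steps. The total price is controlled by how far the $K$ likelihoods move before their states become negligible. Appendix A gives the proof.

**Composition through checkpoints.** Now let an outcome be a checked success, which ends the search. Failures may carry arbitrary stationary feedback. A *refresh* is a paid action that may succeed, or may return an observation while changing the hidden state and the available actions by a known kernel. Phases are separated by refreshes. Other actions are limited by cost alone.

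**Corollary 3 (Search with informative failures).** *Suppose every phase has at most $K$ hidden states. Any budget-$B$ search with at most $r$ refreshes can be replaced by one with the same budget and refresh limit, using $\widetilde O((K+\log B)((r+1)/\epsilon)^6)$ runs per phase. Its success probability is lower by at most $\epsilon\in(0,1/2]$ in every initial state.*

The cost clause of Theorem 2 keeps the original continuation affordable. It is an approximate counterpart of the exit preservation in Anonymous (n.d.).

## 5 What extra budget removes

A small multiple of the budget need not identify the state. It can still show that most of the remaining states behave like one artificial state, whatever the policy does next.

**Theorem 4 (Screening).** *Fix a prior, a budget $B'$, an integer $T\ge1$ and a real $J>0$. A randomized procedure with fewer than $T$ batches, each costing at most $B'$, outputs a set $H$ of at most $TJ$ states and one outcome law $q_a$ per action, such that*

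$$
\mathbb E\sup_{\pi}\sum_{\ell\notin H}w'(\ell)\,\mathrm{TV}(P^\pi_\ell,Q^\pi)\le50\sqrt{\frac{2+\log(1+K/J)}{T}}. \tag{3}
$$

*Here $w'$ is the final posterior, $\pi$ ranges over all budget-$B'$ policies, and $Q^\pi$ is the transcript law under $(q_a)$.*

The procedure repeatedly buys the most informative batch and lists every state whose posterior has exceeded $1/J$. The unlisted states can supply only about $\log(K/J)$ information in total. At a random time, no batch distinguishes them well, and we show that no sequential policy does either. Theorem 2, applied to $H$ and the artificial state, then gives the upper bound in (1). Appendix B has the details.

## 6 What extra budget cannot remove

Let $\Phi$ be the standard normal distribution function.

**Theorem 5 (Many batches despite extra budget).** *There is $c_0>0$ with the following property. Let $K\ge2$, $C\ge1$ and $0<g\le6$, and suppose*

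$$
R_0=\frac{c_0\,g^6Ke^{-2g^2C}}{C^3\log^2K}\ge1.
$$

*There are $n\le K$, a $K$-state model with $n2^{O(C)}$ binary unit-cost tests, and sets $F_z\subseteq[K]$ for $z\in\{\pm1\}^n$, such that:*

1. *In every state $\ell$, the outcomes $z$ of a fixed sequential $n$-test policy satisfy $\ell\in F_z$ with probability at least $\Phi(g/2)-g/1000$.*
2. *Under the uniform prior, any policy using at most $Cn$ tests in at most $R_0$ batches names a $z$ with $\ell\in F_z$ with probability at most $\Phi(-g/2)+g/1000$.*

Taking $g=6$ gives the gap between $0.99$ and $0.01$. Taking $g=4\epsilon$ gives the lower bound in (1). In search terms, $z$ is a single permitted refresh that succeeds on $F_z$.

The sequential policy follows its outcomes down a tree whose vertices are labeled by tests. Any affordable collection of tests covers only a short list of paths densely. That list is fixed before the outcomes of a batch arrive, so they agree with its paths only by chance. Appendix C gives the proof.

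**An instance of linear size.** Theorem 5 uses exponentially many final choices. At equal budgets, nearly linear depth also occurs in a small explicit model with no refresh.

**Proposition 6 (One bit per failure).** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for infinitely many $K$, there is a search problem with a uniform prior on $K$ states and $O_\gamma(K)$ unit-cost actions, each of which succeeds or returns one bit. A sequential policy succeeds surely. Every policy with the same budget and fewer than $c_\gamma K^{1-\gamma}$ batches fails with probability at least $c_\gamma$.*

Appendix D derives this from the depth-robust graphs of Schnitger (1983).

## 7 SCOPE, RELATED WORK, AND CONCLUSION

Sequential choice of experiments goes back to Chernoff (1959), and comparison by simulation to Le Cam (1964). Golovin et al. (2010) study efficient sequential policies for noisy tests. Li & Liu (2026) reproduce stopped experiments with bounds on expected sample size. Block-adaptive policies also underlie approximation schemes for stochastic programs (Fu et al., 2018). Our subject is the number of batches under a hard budget and a shared hidden state.

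**Limits.** The model must be supplied, and outcome laws must be stationary within a phase. Persistent noise must be counted in $K$. We do not treat a separate quota on the number of diagnostics. The simulators come from finite optimization problems that may be very large. The powers of $\epsilon$ outside the exponential are not optimized, the two exponential constants differ, and we do not show that the $\log B$ term at zero slack is necessary.

**Conclusion.** Noisy feedback can make a stationary search nearly as deep as it has hidden states. In the worst case, extra budget removes that depth at an exponential rate, and a logarithmic budget factor is both necessary and sufficient to make it polylogarithmic at fixed accuracy.

## REFERENCES

Anonymous. Cost-indexed bracketing for checkable search. Manuscript under review, n.d.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3), 1998.

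M. Braverman and K. Efremenko. List and unique coding for interactive communication in the presence of adversarial noise. *SIAM Journal on Computing*, 46(1), 2017.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30(3), 1959.

H. Fu, J. Li, and P. Xu. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.

R. Ghuge, A. Gupta, and V. Nagarajan. The power of adaptivity for stochastic submodular cover. *ICML*, 2021. arXiv:2106.16115.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*. Springer, second edition, 2003.

E. R. Jakobsen, A. Picarelli, and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.

N. V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electronic Journal of Probability*, 4(2), 1999.

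L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35(4), 1964.

Z. Li and T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897, 2026.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1), 1993.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

G. Schnitger. On depth-reduction and grates. *FOCS*, 1983.

L. J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42(6), 1996.

## A THE RUN NORMAL FORM: COMPLETE PROOF

Write $|u|=\sum_\ell u_\ell$ for $u\ge0$, and $\odot$ for the coordinatewise product. Put $h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Then $h$ is a metric and $h^2$ is jointly convex. Conditioning on its seed, we may take $\pi$ to be deterministic.

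### A.1 One decision problem at a time

The following is a finite form of Le Cam's randomization criterion.

**Lemma 7.** *Fix pathwise limits on a simulator's spending and its number of batches or runs. Suppose that for every prior $w$ and all payoffs $\phi_\ell(\tau)\in[0,1]$, with $\phi_\ell(\bot)=0$, some permitted simulator has expected payoff at least that of $\pi$ minus $\epsilon$. Then a permitted $\epsilon$-simulator exists.*

*Proof.* There are finitely many permitted deterministic simulators. The arrays $\psi_{\ell\tau}=w_\ell\phi_\ell(\tau)$ form a polytope, and the payoff deficit is bilinear in $\psi$ and a mixture of simulators. By the minimax theorem, one mixture has deficit at most $\epsilon$ for all $\psi$. Take $w$ to be a point mass and $\phi$ an indicator. □

Fix $w$ and $\phi$ for the rest of the proof.

### A.2 A value that charges for runs

Consider run policies that start with allowance $b\ge0$ and never overspend it. They may output $\tau$ only if the remaining allowance is at least $B-c(\tau)$. In particular, $\bot$ is always permitted. Starting at $b=B+s$ enforces the cost clause of Theorem 2.

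For $\lambda\in(0,1)$, define

$$
V(b,u)=\max\sum_\ell u_\ell\,\mathbb E_\ell\!\left[(1-\lambda)^{\#\text{runs}}\phi_\ell(\text{output})\right],
$$

and set $V=0$ for $b<0$. The function is nondecreasing in $b$. In $u$, it is a maximum of linear functions with coefficients in $[0,1]$. It is therefore homogeneous, subadditive, monotone, and $1$-Lipschitz for the $\ell_1$ norm, with $0\le V\le|u|$.

For a kernel $p$, let $PF(b,u)=\sum_yF(b,u\odot p(y\mid\cdot))$. Suppose $p$ is obtained from an action of cost $c$ by state-independent random processing of its outcome. Then, for every $n\ge1$,

$$
V\le PV,\qquad P^nV(b,u)\le V(b+nc,u)+\lambda|u|. \tag{4}
$$

The first inequality is subadditivity. For the second, when $b\ge0$, buy one run of length $n$, process its outcomes, and continue optimally. This earns $(1-\lambda)P^nV(b,u)$, and $P^nV\le|u|$. The case $b<0$ is trivial.

### A.3 Smoothing

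Fix $k>2$. Let $\xi_\ell=(k-1)/G_\ell$, where the $G_\ell$ are independent Gamma variables of shape $k$ and scale one. Each $\xi_\ell$ has mean one and variance $1/(k-2)$. Its density with respect to $dx/x$ is $f(x)\propto x^{-k}e^{-(k-1)/x}$. Define $SF(b,u)=\mathbb EF(b,u\odot\xi)$. The operators $S$ and $P$ commute.

**Lemma 8.** *Let $F\ge0$ be homogeneous of degree one in $u$, and let $u$ be supported on $\mathcal L$. For any outcome law $q$, put $\kappa=\sum_{\ell\in\mathcal L}\mathrm{KL}(q\,\|\,p(\cdot\mid\ell))$. If $\kappa<\infty$, then for every $j\ge0$,*

$$
P^jSF(b,u)\ge e^{-jk\kappa}\,SF(b,u).
$$

*Proof.* For $q(y)>0$ and $\ell\in\mathcal L$, put $r_\ell(y)=p(y\mid\ell)/q(y)>0$. Discard the outcomes with $q(y)=0$. Homogeneity and a change of variables give

$$
PSF(b,u)\ge\mathbb E_\xi\!\left[F(b,u\odot\xi)\;\mathbb E_{y\sim q}\prod_{\ell\in\mathcal L}\frac{f(\xi_\ell/r_\ell(y))}{f(\xi_\ell)}\right].
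$$

The logarithm of the product is

$$
\sum_{\ell\in\mathcal L}\left[k\log r_\ell-(k-1)\frac{r_\ell-1}{\xi_\ell}\right].
$$

Since $\mathbb E_qr_\ell\le1$, its mean under $q$ is at least $-k\kappa$ for every $\xi$. Jensen's inequality proves the case $j=1$. Updates keep the support inside $\mathcal L$, so the bound iterates. □

We also smooth the allowance. With $Z$ exponential of mean one and $\theta\ge0$, let

$$
W_\theta(b,u)=\mathbb E\,SV(b+\theta Z,u).
$$

Averaging shows that $W_\theta$ satisfies (4). For $\theta>0$, $x\ge0$ and any function $F\ge0$ of the allowance, the exponential density gives

$$
\mathbb EF(b+x+\theta Z)\le e^{x/\theta}\,\mathbb EF(b+\theta Z). \tag{5}
$$

**Lemma 9 (The price of one step).** *Take $p,c$ as in (4) and $u,\kappa$ as in Lemma 8. For $0<\eta<1$, with $c/0=\infty$,*

$$
(1-\eta)PW_\theta(b,u)+\eta W_\theta(b,u)\le W_\theta(b+c,u)+\lambda|u|\min\left\{1,\frac{k\kappa+c/\theta}{\eta}\right\}. \tag{6}
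$$

*Proof.* For $\theta=0$, use (4) with $n=1$. Otherwise write $W=W_\theta$ and take $n=1+\lfloor\eta/(k\kappa+c/\theta)\rfloor$.

The function $(P-I)W$ is $S$ applied to a nonnegative homogeneous function. By Lemma 8,

$$
(P^n-I)W(b,u)=\sum_{j<n}P^j(P-I)W(b,u)\ge ne^{-(n-1)k\kappa}(P-I)W(b,u).
$$

Applying (5) to the nonnegative function $SV(\cdot+c,u)-SV(\cdot,u)$ and telescoping gives

$$
W(b+nc,u)-W(b,u)\le ne^{(n-1)c/\theta}\,[W(b+c,u)-W(b,u)].
$$

Insert both bounds in (4) and divide by $ne^{(n-1)c/\theta}$. By the choice of $n$,

$$
e^{-\eta}(P-I)W(b,u)\le W(b+c,u)-W(b,u)+\lambda|u|/n.
$$

Finally, $e^{-\eta}\ge1-\eta$, and $1/n$ is at most the minimum in (6). □

### A.4 A perturbed execution of the sequential policy

Set

$$
\delta=\frac\epsilon6,\quad k=2+\delta^{-2},\quad\eta=\frac{\delta^2}{2\log K},\quad M=\log\frac{\sqrt K}{\delta},\quad D=\log\frac\Lambda\delta.
$$

Let $\bar P=K^{-1}\sum_\ell P^\pi_\ell$. At step $t$, let $c_t$ and $p_t$ be the cost and kernel of the action chosen by $\pi$. Let $q_t$ be the next-outcome law under $\bar P$, chosen arbitrarily at histories of probability zero. Put

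$$
\tilde p_t=(1-\eta)p_t+\eta q_t,\qquad h_t^2(\ell)=h^2(p_t(\cdot\mid\ell),q_t).
$$

For the analysis only, execute $\pi$ with each step marked independently:

- *Free*, with probability $\eta$: draw the outcome from $q_t$ and save its cost.
- *Blank*, with probability $\eta(1-\eta)$: pay, and draw from $q_t$.
- *Real*, with probability $(1-\eta)^2$: pay, and draw from $\tilde p_t(\cdot\mid\ell)$.

**The transcript changes little.** Ignoring marks, the outcome law is $(1-\rho)p_t+\rho q_t$, where $\rho=1-(1-\eta)^3\le3\eta$. By convexity and the chain rule, the KL divergence of $P_\ell^\pi$ relative to the perturbed transcript law is at most

$$
\rho\,\mathrm{KL}(P_\ell^\pi\|\bar P)\le3\eta\log K.
$$

By Pinsker's inequality, their total variation is at most $\delta$.

**Few likelihood movements matter.** Call $\ell$ *live* while the sum of $h_t^2(\ell)$ over past steps is at most $M$. Under $P_\ell^\pi$, the process

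$$
\sqrt{\bar P(\tau_{\le t})/P^\pi_\ell(\tau_{\le t})}\;\exp\Big(\sum_{i\le t}h_i^2(\ell)\Big)
$$

is a supermartingale, because $(1-x)e^x\le1$. Its first factor is at least $K^{-1/2}$. Markov's inequality shows that the true state ceases to be live with probability at most $\sqrt Ke^{-M}=\delta$.

Let $U$ be the expected payoff of the perturbed execution, counting zero if the true state is not live at the end. We have shown

$$
U\ge\operatorname{payoff}(\pi)-2\delta. \tag{7}
$$

Let $\kappa_t$ be the sum of $\mathrm{KL}(q_t\|\tilde p_t(\cdot\mid\ell))$ over the states live before step $t$. We use a standard comparison (cf. Birgé & Massart, 1998). For $r\ge\eta$,

$$
r-1-\log r\le(2+\log(1/\eta))(\sqrt r-1)^2.
$$

To check it, put $x=\sqrt r$. The left side is $(x-1)^2+2(x-1-\log x)$, and $x-1-\log x\le(x-1)^2(\tfrac12+\log_+(1/x))$. For $x<1$, the latter follows by expanding in $1-x$.

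Since $\tilde p_t\ge\eta q_t$, summing over outcomes and using convexity of $h^2$ gives

$$
\mathrm{KL}(q_t\|\tilde p_t(\cdot\mid\ell))\le2(2+\log(1/\eta))\,h_t^2(\ell).
$$

Each state contributes at most $M+1$ to $\sum_t h_t^2$ while live. Hence, on every path,

$$
\sum_t\kappa_t\le2K(M+1)(2+\log(1/\eta)). \tag{8}
$$

### A.5 Comparing the two executions

Track three numbers: the remaining budget $b$ of $\pi$, savings $v$, and a smoothing scale $\theta$. Initially $(b,v,\theta)=(B,s,0)$. Every step subtracts $c_t$ from $b$, and a free step adds $c_t$ to $v$.

Whenever $v>0$ and $v\ge2D\theta$, including at the start, *convert*: set $\theta=v/D$ and then $v=0$. Positive values of $D\theta$ lie between $\max\{1,s\}$ and $B$ and at least double at each conversion. There are therefore at most $\Lambda$ conversions and at most $\Lambda$ periods of constant $\theta$.

At a marked history, let $u_\ell$ be the joint probability of $\ell$ and that history if $\ell$ is live, and zero otherwise. Assign the history the potential $W_\theta(b+v,u)$. We compare a history with the sum over its children.

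1. Free children contribute $\eta W_\theta(b+v,u)$ in total, by homogeneity.
2. Blank and real children contribute $1-\eta$ times the left side of (6), with kernel $\tilde p_t$ and allowance $b+v-c_t$.
3. Setting newly non-live coordinates to zero cannot increase the potential.
4. A conversion increases it by at most $e^{-D}|u|$, since
$$
W_{v/D}(b,u)\le SV(b+v,u)+e^{-D}|u|\le W_\theta(b+v,u)+e^{-D}|u|.
$$

At a terminal transcript $\tau$, we have $b=B-c(\tau)$, so outputting $\tau$ is permitted. As $\mathbb E\xi_\ell=1$, the potential there is at least $\sum_\ell u_\ell\phi_\ell(\tau)$. The initial potential is $SV(B+s,w)\le V(B+s,w)+\delta$, since $\mathbb E|\xi_\ell-1|\le\delta$.

Now sum over histories. Since $|u|$ is at most the probability of its history and $\Lambda e^{-D}=\delta$,

$$
U\le V(B+s,w)+2\delta+\lambda\,\mathbb E\sum_t\left[\frac{k\kappa_t}\eta+\frac D\eta\min\Big\{1,\frac{c_t}{D\theta_t}\Big\}\right]. \tag{9}
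$$

Within a period with $\theta>0$, all free steps except the last cost less than $2D\theta$ together. A period with $\theta=0$ has at most one free step. The minima in (9) thus sum to at most $3\Lambda$ over free steps. Each minimum is determined before its mark is drawn, so their expected sum over all steps is at most $3\Lambda/\eta$.

With (8), the expectation in (9) is at most

$$
A=\frac{2kK(M+1)(2+\log(1/\eta))}{\eta}+\frac{3D\Lambda}{\eta^2}.
$$

Choose $\lambda=\delta/A$. Equations (7) and (9) give $V(B+s,w)\ge\operatorname{payoff}(\pi)-5\delta$.

Take a policy attaining $V(B+s,w)$, and output $\bot$ if it asks for more than $R=\lceil\lambda^{-1}\log(1/\delta)\rceil$ runs. The affected paths contributed at most $(1-\lambda)^R\le\delta$. Removing the discount only increases payoff, so the total deficit is at most $6\delta=\epsilon$. The number $R$ satisfies (2) and does not depend on $w$ or $\phi$. Lemma 7 proves Theorem 2. □

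### A.6 Success and refreshes

Put $\epsilon'=\epsilon/(2(r+1))$. We show by induction on $j$ that a search with at most $j$ refreshes can be converted with statewise loss at most $2(j+1)\epsilon'$.

A simulator must not receive credit for inventing a success. We therefore adjoin to the state a uniform secret $\zeta\in[\lceil1/\epsilon'\rceil]$, displayed only in success outcomes. Apply Theorem 2, with $s=0$ and accuracy $\epsilon'$, to the first phase in this enlarged model.

Run the simulator, stopping at any real success. This requires no knowledge of $\zeta$. If it outputs an unsuccessful transcript, take that transcript's refresh, if any, and its inductively converted continuation. The cost clause makes both affordable.

Give a transcript payoff one if it displays the correct secret. Give an unsuccessful transcript the statewise success probability of its refresh and converted continuation. Give all other outputs zero. Simulation loses at most $\epsilon'$ of this payoff. Without a real success, the correct secret is output with probability at most $\epsilon'$. Thus actual success is within a further $\epsilon'$ of the payoff. Converting the continuations loses at most $2j\epsilon'$.

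Substituting $K\lceil1/\epsilon'\rceil$ states and accuracy $\epsilon'$ in (2) proves Corollary 3. □

## B SCREENING AND THE UPPER BOUND

### B.1 From fixed batches to sequential policies

We first give a finite Hellinger-process estimate of the kind developed in Jacod & Shiryaev (2003).

**Lemma 10.** *Run a deterministic policy under two families of outcome laws $(p_a)$ and $(q_a)$. Put $h_t^2=h^2(p_{a_t},q_{a_t})$ and $m=\mathbb E_Q\min\{1,\sum_th_t^2\}$. The transcript laws satisfy $\mathrm{TV}(P,Q)\le6\sqrt m$.*

*Proof.* Under $Q$, let $x_t=\sqrt{p_{a_t}(y_t)/q_{a_t}(y_t)}-1$. Its conditional mean is $-h_t^2$, and its conditional second moment is at most $2h_t^2$. With $L=\prod_t(1+x_t)^2$, we have $\mathrm{TV}(P,Q)=\mathbb E_Q(1-L)_+$. Moreover,

$$
(1-L)_+\le2\Big|\sum_tx_t\Big|+4\sum_tx_t^2.
$$

This is immediate if some $x_t<-1/2$. Otherwise use $1-L\le-\log L$ and $\log(1+x)\ge x-x^2$.

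Let $\sum'$ include step $t$ only if $\sum_{i\le t}h_i^2\le1$. This condition is known before $y_t$ is drawn. Orthogonality of martingale differences gives $\mathbb E|\sum'x_t|\le\sqrt{2m}+m$, and also $\mathbb E\sum'x_t^2\le2m$. Some step is omitted with probability at most $m$. Therefore

$$
\mathrm{TV}(P,Q)\le\min\{1,\,2\sqrt{2m}+11m\}\le6\sqrt m.\qquad\square
$$

For a batch $A$, write $P_\ell^A$ for its outcome law.

**Lemma 11 (One artificial state).** *Let $\mu$ be a distribution on states. Suppose that each batch $A$ of cost at most $B'$ has a law $\bar P^A$ with $\mathbb E_{\ell\sim\mu}h^2(P_\ell^A,\bar P^A)\le\iota$. Then there are laws $(q_a)$ such that every budget-$B'$ policy satisfies*

$$
\mathbb E_{\ell\sim\mu}\mathrm{TV}(P^\pi_\ell,Q^\pi)\le68\sqrt\iota.
$$

*Proof.* Write $h_a(\ell,\ell')=h(p_a(\cdot\mid\ell),p_a(\cdot\mid\ell'))$. Let $\rho_a(\ell)$ be the least radius of a closed $h_a$-ball about $\ell$ with $\mu$-mass above $1/2$. Choose $\ell_a$ minimizing this radius, and set $q_a=p_a(\cdot\mid\ell_a)$.

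Two sets of mass above $1/2$ intersect. Together with minimality of the radii, this gives

$$
h_a(\ell,\ell_a)\le2\rho_a(\ell),\qquad\mu\{\ell':h_a(\ell,\ell')\ge\rho_a(\ell)\}\ge\tfrac12. \tag{10}
$$

Fix an affordable batch $A$. Counting repetitions, put

$$
d_A(\ell,\ell')=\sum_{a\in A}h_a^2(\ell,\ell'),\qquad e_\ell=\mathbb E_{\ell'\sim\mu}\min\{1,d_A(\ell,\ell')\}.
$$

Independence gives $h^2(P_\ell^A,P_{\ell'}^A)\ge1-e^{-d_A}\ge\frac12\min\{1,d_A\}$. The triangle inequality through $\bar P^A$ then gives $\mathbb E_\mu e_\ell\le8\iota$.

If $e_\ell\le1/4$, the set $G=\{\ell':d_A(\ell,\ell')\le1\}$ has mass at least $3/4$. By (10), $\rho_a(\ell)^2\le4\,\mathbb E_{\ell'}[h_a^2(\ell,\ell')\mathbf 1_G]$. Summing over $a\in A$ yields

$$
\min\Big\{1,\sum_{a\in A}h_a^2(\ell,\ell_a)\Big\}\le16e_\ell.
$$

This also holds trivially when $e_\ell>1/4$. Its left side therefore has $\mu$-mean at most $128\iota$.

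Every path of a budget-$B'$ policy is such a batch, and its law under $Q^\pi$ does not depend on $\ell$. Lemma 10 and Jensen's inequality give the bound $6\sqrt{128\iota}\le68\sqrt\iota$. Randomized policies follow by conditioning on the seed. □

### B.2 Proof of Theorem 4

Let $w_j$ be the posterior after $j$ batches. Let $H_j$ contain every state with $w_i(\ell)>1/J$ for some $i\le j$. Then $|H_j|\le(j+1)J$. Choose the next batch, of cost at most $B'$, to attain

$$
I_j=\max_A\sum_{\ell\notin H_j}w_j(\ell)\,h^2(P_\ell^A,\bar P_j^A),\qquad\bar P_j^A=\sum_\ell w_j(\ell)P_\ell^A.
$$

For the true state $\ell$, define

$$
\Psi_j=\mathbf 1\{\ell\notin H_j\}\left(2+\log\frac1{Jw_j(\ell)}\right).
$$

It is zero or at least two. Jensen's inequality gives $\mathbb E\Psi_0\le2+\log(1+K/J)$.

On batch outcome $y$, the logarithm increases by $\log r$, where $r=\bar P_j^A(y)/P_\ell^A(y)$. If $\ell\notin H_j$, then whether or not $\ell$ is newly listed,

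$$
\Psi_{j+1}-\Psi_j\le\max\{\log r,-2\}\le2(\sqrt r-1).
$$

Given $\ell$ and the past, the last expression has mean $-2h^2(P_\ell^A,\bar P_j^A)$. Consequently,

$$
2\sum_{j<T}\mathbb EI_j\le2+\log(1+K/J).
$$

Stop at an independent uniform $j\in\{0,\dots,T-1\}$ and return $H_j$. Let $\omega$ be the posterior mass outside $H_j$. If $\omega=0$, choose $(q_a)$ arbitrarily. Otherwise apply Lemma 11 to the posterior conditioned outside $H_j$, with $\iota=I_j/\omega$. The supremum in (3) is then at most $68\sqrt{\omega I_j}\le68\sqrt{I_j}$. Jensen's inequality and $68/\sqrt2<50$ finish the proof. □

### B.3 The upper bound in Theorem 1

Set

$$
T=\min\left\{\lfloor C/2\rfloor,\ \lceil40000\,\epsilon^{-2}(3+\log K)\rceil\right\},\qquad x=\frac{\epsilon^2T}{40000}.
$$

If $x<3$, then $\epsilon^2C=O(1)$, and Theorem 2 with $s=B$ already gives the bound.

Otherwise take $J=Ke^{3-x}$, so that $2+\log(1+K/J)\le x$. Fix a prior and apply Theorem 4 with $B'=2B$. The right side of (3) is at most $\epsilon/4$.

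Now form the model consisting of $H$ and one state with laws $(q_a)$. Theorem 2 gives an $(\epsilon/2)$-simulator $\pi'$ of $\pi$ in this model, with slack $B$. If $H$ is empty, $\pi'$ just samples a transcript. Execute $\pi'$ in the real model. It spends at most $2B$ on every path.

Given the screening record, the error is at most $\epsilon/2$ for $\ell\in H$. For other states it is at most

$$
\mathrm{TV}(P_\ell^{\pi'},Q^{\pi'})+\epsilon/2+\mathrm{TV}(Q^\pi,P_\ell^\pi).
$$

By (3) and convexity of total variation, the prior-averaged error is at most $\epsilon$. Total spending is at most $2(T-1)B+2B\le CB$. The number of batches is at most

$$
T+O\big(\epsilon^{-5}(TJ+1)\log^4(K/\epsilon)\big).
$$

Here $T=O(\epsilon^{-2}\log K)$ and $J=O(1+Ke^{-\epsilon^2C/160000})$. These limits do not depend on the prior, so Lemma 7 gives the upper bound in (1). □

## C THE LOWER BOUND

We choose small absolute constants $c_1$, $c_2$ and $c_0$, in that order. Put

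$$
\gamma=\frac g{4000},\quad\delta=\frac{c_1}C,\quad\Delta=\Big\lceil\frac{C^2}{c_1}\Big\rceil,\quad W=\lceil\Delta16^{1/\delta}\rceil,
$$

$$
n=\Big\lfloor\frac{c_2g^4e^{-2g^2C}K}{C^2\log K}\Big\rfloor,\qquad N=\lfloor Cn\rfloor,\qquad\beta=\frac g{\sqrt n}.
$$

Then $\log W=O(C)$ and $n\le K$. Since $R_0\ge1$, a sufficiently small $c_0$ gives

$$
n\ge\frac{c_2}{2c_0}\cdot\frac{R_0C\log K}{g^2}. \tag{11}
$$

In particular, we may assume $n\ge C$ and $\beta\le1/2$.

### C.1 A tree with few densely tested paths

Tests are pairs in $[n]\times[W]$, whose first coordinate is the *level*. Label each sign string $v$ of length below $n$ with a test $a(v)$ at level $|v|+1$.

Call a set $T$ of tests *sparse* if it has at most $\Delta$ tests at each level. For a string $z$ of length $d\le n$, define

$$
\operatorname{score}_T(z)=|\{t\le d:a(z_{<t})\in T\}|-\delta d.
$$

Call $z$ *$T$-heavy* if none of its prefixes has a larger score.

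**Lemma 12.** *There is a labeling under which every sparse set has at most $\Gamma=O(C^3n)$ heavy strings.*

*Proof.* The proper prefixes of the $T$-heavy strings form a rooted subtree, possibly empty. Build it by adding one heavy string at a time. The new vertices form a final segment of that string's path. By heaviness, at least a $\delta$ fraction of them have labels in $T$. The same is then true of the whole subtree.

Choose labels independently and uniformly at each vertex's level. There are at most $4^m$ rooted binary subtrees with $m$ vertices. For a fixed sparse $T$, the probability that one of them has at least $\delta m$ labels in $T$ is at most

$$
4^m\,2^m(\Delta/W)^{\delta m}\le2^{-m}.
$$

There are at most $(W+1)^{\Delta n}$ sparse sets. A union bound gives a labeling with no such subtree of size above $2+\Delta n\log_2(W+1)$. Every nonempty heavy string is a child of a subtree vertex, which proves the bound. □

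Fix this labeling.

### C.2 A model with independent signs

For now, the hidden state is a uniform vector $\sigma$ with one sign per test. Test $a$ returns $y\in\{\pm1\}$ with probability $(1+\beta y\sigma_a)/2$. Define

$$
F_z=\Big\{\sigma:\sum_{t=1}^nz_t\sigma_{a(z_{<t})}\ge\frac{g\sqrt n}2\Big\}.
$$

The sequential policy performs $a(z_{<t})$ at step $t$ and calls its outcome $z_t$. For every $\sigma$, the summands above are then independent signs of mean $\beta$. By the Berry–Esseen theorem, $\sigma\in F_z$ with probability at least $\Phi(g/2)-O(n^{-1/2})$. By (11), this is at least $\Phi(g/2)-\gamma$. Part 1 of Theorem 5 will therefore hold on any collection of these states.

Consider a deterministic policy with at most $N$ tests in $R\le R_0$ batches, padding with empty batches if necessary. The signs remain independent under its posterior. Let $m_a^j$ be the posterior mean of $\sigma_a$ after batch $j$. One observation changes such a mean $m$ by

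$$
\frac{\beta y(1-m^2)}{1+\beta ym},
$$

which is a martingale difference of magnitude at most $2\beta$. With $G^2=\sum_a\max_j(m_a^j)^2$, Doob's inequality gives

$$
\mathbb EG^2\le16\beta^2N\le16g^2C. \tag{12}
$$

**Lemma 13.** *The nonnegative quantity $X=\max_z\sum_tz_tm^R_{a(z_{<t})}$ satisfies $\mathbb EX\le\gamma\sqrt n$.*

*Proof.* Let $T_j$ contain, at each level, the first $\Delta$ distinct tests requested in batches $1,\dots,j$, or all of them if there are fewer. These sets are sparse and increasing. Each $T_j$ is known before the outcomes of batch $j$. Call a level *crowded* if more than $\Delta$ distinct tests are ever requested there. At most $N/\Delta$ levels are crowded.

For a complete string $z$, let $d_j$ be the largest maximizer of $d\mapsto\operatorname{score}_{T_j}(z_{\le d})$. Thus $d_0=0$. Set $d_{R+1}=n$. Three facts follow.

- The $d_j$ are nondecreasing, because enlarging $T_j$ adds a nondecreasing function of $d$ to the score.
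- The prefix $z_{\le d_j}$ is $T_j$-heavy.
- At most $\delta(d_{j+1}-d_j)$ indices $t\in(d_j,d_{j+1}]$ have $a(z_{<t})\in T_j$.

Writing $a_t=a(z_{<t})$, telescoping gives

$$
\sum_tz_tm^R_{a_t}=\sum_{j=1}^R\sum_{t\le d_j}z_t(m^j_{a_t}-m^{j-1}_{a_t})+\sum_{j=0}^R\ \sum_{d_j<t\le d_{j+1}}z_tm^j_{a_t}. \tag{13}
$$

For the first term, condition on the past and on the choice of batch $j$, of size $N_j$. The inner sum is indexed by one of at most $\Gamma$ known heavy strings. For each string, it is a sum of at most $N_j$ martingale differences bounded by $2\beta$. The Azuma–Hoeffding moment bound shows that the expected maximum is at most $2\beta\sqrt{2N_j\log\Gamma}$. By Cauchy–Schwarz, the sum over batches is at most $2\beta\sqrt{2RN\log\Gamma}$.

In the second term, $m^j_{a_t}=0$ unless $a_t$ was requested by batch $j$. In that case, either $a_t\in T_j$ or level $t$ is crowded. There are thus at most $\delta n+N/\Delta$ nonzero summands, and their tests are distinct. Their sum is at most $G\sqrt{\delta n+N/\Delta}$.

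Both estimates are uniform in $z$. With (12), they give

$$
\frac{\mathbb EX}{\sqrt n}\le2g\sqrt{\frac{2RC\log\Gamma}n}+4g\sqrt{2c_1}.
$$

Choose $c_1$ so that the second term is at most $\gamma/2$. Since $\log\Gamma=O(\log K)$, equation (11) makes the first at most $\gamma/2$ for small $c_0$. □

Condition on the policy's record, which determines its output $z$. The sum defining $F_z$ consists of independent signs. Its mean is at most $X$, and its variance lies between $n-G^2$ and $n$. If $G^2\le n/2$, the Berry–Esseen theorem and the Lipschitz bound for $\Phi$ give

$$
\Pr(\sigma\in F_z\mid\text{record})\le\Phi(-g/2)+X/\sqrt n+O(n^{-1/2}).
$$

By (12), $\Pr(G^2>n/2)\le32g^2C/n$. For small $c_0$, equation (11) bounds this probability and the Berry–Esseen error by $\gamma$ in total. Hence

$$
\Pr(\sigma\in F_z)\le\Phi(-g/2)+2\gamma. \tag{14}
$$

### C.3 Keeping only $K$ states

For a record $\omega$ of at most $N$ tests and outcomes, put $L_\omega(\sigma)=\prod_{(a,y)\in\omega}(1+\beta y\sigma_a)$. Let $\mathbb E_0$ denote execution with fair outcomes. A deterministic policy succeeds in state $\sigma$ with probability

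$$
\mathbb E_0\big[L_\omega(\sigma)\mathbf 1\{\sigma\in F_{z(\omega)}\}\big].
$$

For every policy and every $\sigma$, we have $\mathbb E_0L_\omega(\sigma)^2\le(1+\beta^2)^N\le e^{g^2C}$. Truncating $L_\omega$ at $M=e^{g^2C}/\gamma$ therefore loses at most $\gamma$.

Draw $K$ independent uniform sign vectors. Consider the functions

$$
\sigma\longmapsto\min\{L_\omega(\sigma),M\}\,\mathbf 1\{\sigma\in F_z\},
$$

over all records $\omega$ and all strings $z$. Their number is at most $(2nW+1)^N2^n=\exp(O(C^2n\log K))$. By Hoeffding's inequality, a given sample mean exceeds its expectation by more than $\gamma$ with probability at most $\exp(-2K\gamma^4e^{-2g^2C})$. For small $c_2$, the union bound is below one.

Fix a sample with no such excess and use it as the state space. By (14), every deterministic policy within the limits has average success at most $\Phi(-g/2)+4\gamma$. Randomized policies follow by averaging. This proves Theorem 5. □

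### C.4 The lower bound in Theorem 1

Take $g=4\epsilon$. Since $C^3\le6\epsilon^{-6}e^{\epsilon^2C}$, the number $R_0$ is at least the expression inside the floor in (1). If that expression is below one, there is nothing to prove.

Otherwise, apply Theorem 5 to a simulator with at most $R_0$ batches. In some state, the event $\{z:\ell\in F_z\}$ witnesses total variation at least $2\Phi(2\epsilon)-1-0.008\epsilon$. By concavity of $\Phi$ on $[0,1]$, this is at least $1.35\epsilon>\epsilon$. □

## D THE INSTANCE OF LINEAR SIZE

We use the following result of Schnitger (1983). For every $\gamma\in(0,1)$ there are $d,\alpha>0$ and arbitrarily large $n$ with an $n$-vertex directed acyclic graph of maximum degree at most $d$, such that deleting fewer than $\alpha n$ edges leaves a directed path with at least $n^{1-\gamma}$ vertices.

**Construction.** There is one hidden state for each vertex, and two states $(e,0),(e,1)$ for each edge. Thus $K=\Theta_\gamma(n)$. An action chooses a vertex $v$ and a guessed bit $x_e$ for each edge entering $v$. It succeeds in state $v$ and in the states $(e,x_e)$. Otherwise it returns a bit. This bit is $z$ in state $(e,z)$ when $e$ leaves $v$, and is fair in all other states.

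With budget $n$, visit the vertices in topological order. For each entering edge, guess the bit returned at its tail. This succeeds in every state.

**Lower bound.** Fix a deterministic policy with $R<n^{1-\gamma}$ batches. Execute it with fair bits and no successes. If $p_{\rm fail}$ is its true failure probability, then $Kp_{\rm fail}$ is the expected sum of the statewise likelihood ratios of this record.

Let $Z$ be the number of unvisited vertices. At most $Z$ vertices are visited more than once. The state of each unvisited vertex has likelihood ratio one, so $Kp_{\rm fail}\ge\mathbb EZ$.

Call an edge *late* if both endpoints are visited and the first batch visiting its head is no later than the first batch visiting its tail. Let $Y$ count late edges. Delete them, along with all edges touching unvisited vertices. First-visit batches strictly increase along every remaining path, so Schnitger's property gives $Y+dZ\ge\alpha n$.

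Whether an edge is late is decided before the first bit at its tail is drawn. If it is late, the first guess at its head is fixed by then as well. The bit and the guess therefore differ with probability $1/2$. When they differ and both endpoints are visited exactly once, the edge state with the observed bit has likelihood ratio two. At most $dZ$ edges touch repeatedly visited vertices. Hence

$$
Kp_{\rm fail}\ge\mathbb EY-2d\,\mathbb EZ\ge\alpha n-3d\,\mathbb EZ.
$$

Combining the two bounds gives $p_{\rm fail}\ge\alpha n/((3d+1)K)$, a positive constant depending only on $\gamma$. Averaging over seeds proves Proposition 6. □
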